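# Computing Approximate Bayes-Nash Equilibria in Large First-Price Combinatorial Auctions: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when pure-strategy $\varepsilon$-Bayes-Nash equilibria ($\varepsilon$-BNEs) of first-price combinatorial auctions remain computable as the numbers of bidders and goods grow. Each bidder places continuous bids on a bounded number of bundles, and values lie in $[0,1]$ with piecewise constant densities. If the graph joining bidders to their goods has bounded treewidth, then for every fixed $\varepsilon$ our algorithm finds a verified $\varepsilon$-BNE in almost linear expected time. Utilities may be non-linear, and values may be correlated through a hidden state with boundedly many realizations. Conversely, for some constant $\varepsilon$ the problem is PPAD-hard on planar graphs, even with single-minded bidders, independent values and polynomial-time winner determination. Together, these results classify every minor-closed class of graphs. For VCG-nearest payments, we obtain almost linear time when the number of goods is fixed and bids are capped.

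## 1. Introduction

In a combinatorial auction (CA), bidders compete for overlapping bundles of goods. The payment rules used in practice are rarely strategyproof, so predicting revenue or efficiency requires an equilibrium. When values are private, the natural concept is the Bayes-Nash equilibrium (BNE).

### 1.1 Equilibria in Large CAs

Bosshard, Bünz, Lubin and Seuken (2020) compute $\varepsilon$-BNEs by a heuristic search followed by a verification step. Their largest domain, LLLLGG, has six bidders and eight goods arranged in a ring. They suggest that the difficulty of a domain comes from the pattern of overlap among bundles, rather than from the number of bidders or goods. They also ask for algorithms that scale to realistic sizes, and for guarantees under correlation and risk aversion.

We turn their suggestion into a theorem for first-price payments. The obstacle is that sparse overlap does not make the game local. Even on a ring, whether a bidder wins can depend on bids placed arbitrarily far away.

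### 1.2 Prior Work on Computing BNEs

Numerical methods for CAs, such as iterated best response (Bosshard et al., 2020) and pseudogradient learning (Heidekrüger et al., 2021), have no general convergence guarantee. Pieroth and Sandholm (2024) verify a given profile from samples under regularity conditions, but do not construct one.

For a single good with independent values, discrete bids and uniform tie-breaking, Chen and Peng (2023) find an $\varepsilon$-BNE for $n$ bidders in time $O(n^4 g(1/\varepsilon))$, for some function $g$. They also prove PPAD-hardness for inverse-polynomial $\varepsilon$ under a special tie-breaking rule. Hardness for constant $\varepsilon$ is known with subjective priors (Filos-Ratsikas et al., 2023) and with correlated priors (Chen et al., 2026). Cai and Papadimitriou (2014) prove hardness for simultaneous second-price auctions.

Tree decompositions are a standard tool for winner determination (Conitzer et al., 2004) and for games on graphs (Kearns et al., 2001; Barman et al., 2015). The closest analogue of our dichotomy is due to Papadimitriou and Peng (2021), who give a hardness result and a bounded-treewidth algorithm for network public goods games. In all of these games, a player's payoff depends only on his neighbors.

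### 1.3 Overview of our Results

Throughout, the number of bundles per bidder is bounded and values lie in $[0,1]$. Section 2 states our assumptions on priors and utilities.

Our main result is that first-price CAs of bounded treewidth can be solved in almost linear expected time for every fixed $\varepsilon$ (Theorem 2). The guarantee covers every valuation, every continuous deviation and every tie-breaking rule. To our knowledge, no polynomial-time guarantee was previously known for such auctions. The constants are very large, so this is a statement about scaling and not a practical solver.

The algorithm applies to any mechanism that is evaluated by passing messages from a fixed finite alphabet along a balanced tree (Section 3). Its search phase keeps only polylogarithmically many partial solutions per node, and a fixed-point argument shows that lotteries over them always fit together (Section 4). Its verification phase draws from these lotteries and checks the result. The error of the draws is controlled by the depth of the tree, although there are linearly many of them (Section 5). Section 6 applies this to first-price CAs, and to VCG-nearest with a fixed number of goods and capped bids.

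Section 7 shows that first-price CAs with independent values are PPAD-hard on planar graphs for constant $\varepsilon$ (Theorem 3). Bounded treewidth is thus the dividing line among minor-closed classes (Corollary 3).

## 2. Preliminaries

### 2.1 Formal Model

There are $m$ goods and a set $N$ of $n\ge2$ bidders. Bidder $i$ has $r_i\le r$ nonempty bundles, called *atoms*, and a valuation $v_i\in[0,1]^{r_i}$. He submits an XOR bid $b_i\in\mathbb R_{\ge0}^{r_i}$. The index $0$ stands for winning nothing, with $v_i(0)=b_i(0)=0$.

An *allocation* $X$ selects an index $X_i\in\{0,\dots,r_i\}$ for each bidder so that the selected atoms are disjoint. The auction chooses an allocation maximizing $\sum_i b_i(X_i)$, under an arbitrary and possibly randomized tie-breaking rule. Under first-price payments, $p_i=b_i(X_i)$.

**Assumption 1 (Lipschitz Utilities).** Bidder $i$'s utility is $\psi_i(v_i(X_i)-p_i)$, where $\psi_i$ is nondecreasing, piecewise linear and 1-Lipschitz, with $\psi_i(0)=0$.

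**Assumption 2 (Conditionally Independent Valuations).** There is a hidden state $\omega$ with $c$ possible realizations. Given $\omega$, the valuations are independent, and each has a density that is piecewise constant on finitely many half-open boxes.

Independent valuations are the case $c=1$. All input data are rational. We let $S$ be the total size of all atoms. We let $L$ bound the bit length of the distribution of $\omega$ together with any one bidder's densities and utility function.

**Definition 1.** A profile of pure strategies is an *$\varepsilon$-BNE* if no bidder, at any valuation of positive density, can raise his conditional expected utility by more than $\varepsilon$ by changing his bid.

We assume without loss of generality that $1/\varepsilon$ is an integer.

### 2.2 The Overlap Graph

**Definition 2.** The *overlap graph* has a vertex for every bidder and every good. It joins each bidder to the goods in his atoms.

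A tree decomposition of a graph assigns a *bag* of vertices to each node of a tree. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. The *treewidth* is at most $w$ if this can be done with bags of size at most $w+1$.

For example, place any number of goods on a line or ring. Add any number of local bidders, each interested in a window of bounded length, and a bounded number of global bidders with arbitrary atoms. This extension of LLLLGG has bounded treewidth. So does every domain with a bounded number of goods.

## 3. Algorithm Framework

### 3.1 Tree Mechanisms

We first work with finite games. Write $[Q]=\{1,\dots,Q\}$, where $Q\ge\max(2,c)$.

**Definition 3 (Tree Mechanism).** The bidders are the leaves of a rooted binary tree of depth $D$. Each bidder sends an action from a set $A_i\subseteq[Q]$ to his parent. An inner node $t$ receives messages $\mu_0,\mu_1$ from its children $t_0,t_1$ and sends $f_t(\mu_0,\mu_1)\in[Q]$ upward. It later receives a reply $\sigma\in[Q]$ and sends $g_{t,j}(\mu_0,\mu_1,\sigma)\in[Q]$ to child $t_j$. At the root, $g_{t,j}$ does not depend on $\sigma$.

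Each bidder has finitely many types, which are independent across bidders given $\omega$. Type $\theta$ obtains $u_i(\theta,a,\sigma)\in[-1,1]$ from action $a$ and reply $\sigma$. Here $L$ again bounds the description length of one bidder. A mixed strategy is *$\alpha$-optimal* if every type uses only actions within $\alpha$ of its best expected utility.

### 3.2 Laws and Kernels

We fix the parameters
$$\gamma=\frac{\varepsilon}{60D},\qquad \eta=\frac{\gamma}{2n},\qquad k=\left\lceil D\gamma^{-2}(Q+\log_2 4n)\right\rceil,\qquad \delta=\frac1{6k}.$$
In particular, $\delta\le\gamma\le1/60$.

To keep probabilities away from zero, we analyze a *noisy* mechanism. It replaces each upward message, independently with probability $\eta$, by a uniformly random one. We summarize the two sides of a node as follows.

- A *law* $x$ gives, for each $\omega$, a distribution of the node's upward message, with all probabilities at least $\eta/Q$.
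- A *kernel* $y$ gives, for each $\omega$ and each upward message $\mu$, a distribution $y(\cdot\mid\mu)$ of the reply.

We suppress $\omega$, since all formulas apply to each state separately. A strategy $s_i$ induces a law $x(s_i)$ that is affine in $s_i$. Let $\kappa_t(\mu\mid\mu_0,\mu_1)=(1-\eta)\mathbf 1[\mu=f_t(\mu_0,\mu_1)]+\eta/Q$. Laws travel upward and kernels travel downward according to
$$F_t(x_0,x_1)(\mu)=\sum_{\mu_0,\mu_1}x_0(\mu_0)\,x_1(\mu_1)\,\kappa_t(\mu\mid\mu_0,\mu_1),$$
$$G_{t,0}(y,x_1)(\sigma_0\mid\mu_0)=\sum_{\mu_1,\mu,\sigma}x_1(\mu_1)\,\kappa_t(\mu\mid\mu_0,\mu_1)\,y(\sigma\mid\mu)\,\mathbf 1[g_{t,0}(\mu_0,\mu_1,\sigma)=\sigma_0],$$
with $G_{t,1}$ defined symmetrically. The kernel at a leaf, together with each type's posterior on $\omega$, determines that bidder's expected utilities.

Let $\|\cdot\|$ denote total variation distance, maximized over $\omega$ and, for kernels, over $\mu$. For laws we also use
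$$d(x,x')=\max_{\omega,\mu}|\ln x(\mu)-\ln x'(\mu)|\ \ge\ \|x-x'\|.$$
The formulas above give
$$d\big(F_t(x_0,x_1),F_t(x_0',x_1')\big)\le d(x_0,x_0')+d(x_1,x_1'),\tag{1}$$
$$\|G_{t,j}(y,x)-G_{t,j}(y',x')\|\le\|y-y'\|+\|x-x'\|.\tag{2}$$
Inequality (1) also holds for $\|\cdot\|$. Since utilities lie in $[-1,1]$,
$$\text{an $\alpha$-optimal strategy against $y$ is $(\alpha+4\|y-y'\|)$-optimal against $y'$.}\tag{3}$$

## 4. The Search Phase

### 4.1 Building the Tables

A *grid kernel* is a kernel whose probabilities are multiples of $\delta/Q$. Every kernel is within $\delta$ of a grid kernel. A *bucket* is a product of intervals $[(1+\delta)^{-j-1},(1+\delta)^{-j}]$ with integer $j\ge0$, one for each coordinate of a law. Laws in the same bucket satisfy $d\le\delta$.

Keeping one representative per bucket is a familiar device, used for influence diagrams by Mauá et al. (2012). By itself it requires buckets of width about $\varepsilon/n$, because the errors in (1) add up over all nodes. The exponent of $n$ then grows with $Q$. We avoid this by combining lotteries over representatives.

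Each node has a table. Each *entry* $e$ of the table has a grid kernel $y_e$ and a law $x_e$. A *lottery* $\Lambda$ is a multiset of $20Q^2$ entries of one table whose laws are pairwise within $6\delta$ in $d$. We write $\bar x(\Lambda)$ for the average of these laws, which is within $6\delta$ of each of them. The tables are built from the leaves to the root.

**Leaves.** For each grid kernel $y$ and each bucket, look for a strategy $s_i$ that is $4\delta$-optimal against $y$ and has $x(s_i)$ in the bucket. This is a linear program. If it is feasible, store one entry $(y,x(s_i))$ together with $s_i$.

**Inner nodes.** A *candidate* at $t$ consists of a grid kernel $y$ and lotteries $\Lambda_0,\Lambda_1$ at the two children such that
$$\|y_e-G_{t,j}(y,\bar x(\Lambda_{1-j}))\|\le5\delta\qquad\text{for } j\in\{0,1\}\text{ and all }e\in\Lambda_j.\tag{4}$$
Its law is $F_t(\bar x(\Lambda_0),\bar x(\Lambda_1))$. For each $y$ and each bucket, store one candidate with that kernel and with its law in that bucket, if there is one.

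### 4.2 Why the Search Succeeds

The stored entries are chosen arbitrarily, so the tables may lose track of any particular equilibrium. We therefore apply a fixed-point theorem after the tables have been built.

**Lemma 1.** *Every table is nonempty.*

*Proof.* The distance from an entry $e$ to a pair $(y,x)$ is $\max(\|y_e-y\|,d(x_e,x))$. For a node $t$ and a pair $(y,x)$, give each entry of its table the weight $\nu_e=\max(0,3\delta-\text{distance})$. Put $\nu_*=\max(0,\delta-\sum_e\nu_e)$ and
$$R_t(y,x)=\frac{\nu_*x+\sum_e\nu_ex_e}{\nu_*+\sum_e\nu_e}.$$
This is a continuous map into the set of laws. Call $(y,x)$ *covered* at $t$ if some entry is within $2\delta$ of it. In that case $\nu_*=0$, so $R_t(y,x)$ is a convex combination of the laws of entries within $3\delta$ of $(y,x)$.

Consider strategies $s_i$, laws $x_t$ and kernels $y_t$, and write $\tilde x_t=R_t(y_t,x_t)$. Fix the root's kernel arbitrarily and impose the following conditions.

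- At each leaf, $s_i$ is $0$-optimal against $y_i$, and $x_i=x(s_i)$.
- At each inner node, $x_t=F_t(\tilde x_{t_0},\tilde x_{t_1})$ and $y_{t_j}=G_{t,j}(y_t,\tilde x_{t_{1-j}})$.

The variables range over a compact convex set. The best response correspondence has a closed graph and nonempty convex values, and all other maps are continuous. Kakutani's theorem therefore gives a solution. We show by induction that $(y_t,x_t)$ is covered at every node $t$. Let $y$ be a grid kernel within $\delta$ of $y_t$.

At a leaf, $s_i$ is $4\delta$-optimal against $y$ by (3). The table thus has an entry with kernel $y$ and a law in the bucket of $x_i$.

Now let $t$ be an inner node whose children are covered. By Carathéodory's theorem, $\tilde x_{t_j}$ is a convex combination of the laws of at most $Q^2$ entries, each within $3\delta$ of $(y_{t_j},x_{t_j})$. Round the coefficients up or down to multiples of $1/(20Q^2)$, preserving their sum. This gives a lottery $\Lambda_j$.

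Each entry involved satisfies $|x_e-\tilde x_{t_j}|\le(e^{6\delta}-1)\tilde x_{t_j}\le7\delta\tilde x_{t_j}$ coordinatewise. The changes in the coefficients sum to zero, and their absolute values sum to at most $1/20$. Hence $|\bar x(\Lambda_j)-\tilde x_{t_j}|\le0.35\,\delta\tilde x_{t_j}$, which gives
$$d(\bar x(\Lambda_j),\tilde x_{t_j})\le\delta/2.$$
By (2), the left side of (4) is at most $3\delta+\delta+\delta/2$. So $(y,\Lambda_0,\Lambda_1)$ is a candidate, and by (1) its law is within $\delta$ of $x_t$. The entry stored for the same kernel and bucket is within $2\delta$ of $(y_t,x_t)$. ∎

## 5. The Verification Phase

One round of verification has three steps. We repeat rounds until one accepts.

1. Select any entry at the root. Moving downward, select for each child an independent, uniformly random member of the lottery prescribed by its parent's entry. Denote the entry selected at $t$ by $e_t$.
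2. Let $s$ be the profile stored in the selected leaf entries. Compute its exact laws $\hat x_t$ in the noisy mechanism, using the maps $F_t$.
3. Accept and return $s$ if $\|\hat x_t-x_{e_t}\|\le\gamma$ at every node.

### 5.1 An Upper Bound on the Utility Loss

**Lemma 2.** *In an accepted profile, every strategy is $\varepsilon$-optimal in the original mechanism.*

*Proof.* Let $\hat y_t$ be the true kernels in the noisy mechanism, so that $\hat y_{t_j}=G_{t,j}(\hat y_t,\hat x_{t_{1-j}})$. The root's kernel is irrelevant, and we take it to be that of the selected entry.

The true law of each child is within $\gamma+6\delta$ of the average of its lottery. By (2) and (4), the error $\|\hat y_t-y_{e_t}\|$ therefore grows by at most $\gamma+11\delta\le12\gamma$ per level. Removing the noise changes a leaf's kernel by at most $2n\eta=\gamma$. By (3), each strategy is optimal up to $4\delta+4(12D+1)\gamma\le56D\gamma\le\varepsilon$. ∎

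### 5.2 The Probability of Acceptance

A single level of the tree can involve $\Theta(n)$ draws. The next lemma bounds their joint effect independently of their number. Its proof adapts the averaging argument that Hoeffding (1963) used for U-statistics.

**Lemma 3.** *Let $\Phi(x_1,\dots,x_J)$ be a multilinear function of probability vectors with values in $[0,1]$. Let the $x_u$ be independent random probability vectors with means $\bar x_u$, and suppose that always $x_u\ge(1-1/k)\bar x_u$. Then for every real $\tau$,*
$$\mathbb E\exp\big(\tau(\Phi(x)-\Phi(\bar x))\big)\le\exp\big(\tau^2/(8k)\big).$$

*Proof.* The vector $z_u=kx_u-(k-1)\bar x_u$ is a probability vector with mean $\bar x_u$, and $x_u=\frac1kz_u+(1-\frac1k)\bar x_u$. Color the indices independently and uniformly with $k$ colors. Let $\Phi^a$ be the value of $\Phi$ with arguments $z_u$ at the indices of color $a$ and $\bar x_u$ elsewhere. By multilinearity,
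$$\Phi(x)=\mathbb E_{\text{coloring}}\ \frac1k\sum_{a=1}^k\Phi^a.$$
For a fixed coloring, the $\Phi^a$ are independent, lie in $[0,1]$ and have mean $\Phi(\bar x)$. Hoeffding's lemma gives the stated bound for their average. Jensen's inequality transfers it to $\Phi(x)$. ∎

**Lemma 4.** *Each round accepts with probability at least $1/2$.*

*Proof.* Fix a node $t$, a state $\omega$ and a set $B\subseteq[Q]$. Cut the subtree of $t$ off $j$ levels below $t$. Let each leaf $u$ of the truncated tree send an independent message with law $x_{e_u}$, and let $\Phi_j$ be the resulting probability that $t$ sends a message in $B$. Then $\Phi_0=x_{e_t}(B)$ and $\Phi_D=\hat x_t(B)$.

Condition on the entries selected down to $j$ levels below $t$. Then $\Phi_{j+1}$ is a multilinear function of the independently drawn laws on the next level. By the definition of a candidate's law, $\Phi_j$ is the same function evaluated at their means. Every drawn law is at least $e^{-6\delta}\ge1-1/k$ times its mean, so Lemma 3 applies.

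Multiplying over the levels gives $\mathbb E\exp(\tau(\Phi_D-\Phi_0))\le\exp(D\tau^2/(8k))$. Markov's inequality with $\tau=4k\gamma/D$ yields
$$\Pr[\Phi_D-\Phi_0>\gamma]\le\exp(-2k\gamma^2/D)\le e^{-2Q}(4n)^{-2}.$$
A union bound over the at most $2nQ2^Q$ choices of $(t,\omega,B)$ completes the proof. ∎

**Theorem 1.** *Given a tree mechanism as in Section 3.1, an $\varepsilon$-optimal mixed strategy profile can be computed in expected time*
$$n\cdot(QD\log n/\varepsilon)^{O(Q^5)}\cdot\mathrm{poly}(L).$$
*The output is always correct.*

*Proof.* Lemmas 1, 2 and 4 give correctness and at most two rounds in expectation. Put $P=QD\log n/\varepsilon$. There are $P^{O(Q^3)}$ grid kernels and $P^{O(Q^2)}$ buckets that contain a law. So each table has $P^{O(Q^3)}$ entries, and each inner node examines $P^{O(Q^5)}$ triples $(y,\Lambda_0,\Lambda_1)$.

We use exact arithmetic with one common denominator per table. At an inner node, its bit length is the sum of the children's bit lengths plus $O(\log(Q/\eta))$. At a node above $n_t$ leaves, numbers therefore have at most $n_tP^{O(Q^3)}\mathrm{poly}(L)$ bits. The same bound holds for the laws $\hat x_t$. With fast multiplication, each of the $D+1$ levels takes time $nP^{O(Q^5)}\mathrm{poly}(L)$. ∎

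**Remark 1.** If we instead take $k=2n/\gamma$, then (1) gives $\|\hat x_t-x_{e_t}\|\le2n\cdot6\delta=\gamma$ for every selection. This yields a deterministic algorithm that is polynomial for fixed $Q$.

## 6. From Tree Mechanisms to Auctions

### 6.1 Grid Bids

Let $1/h$ be an integer. A *grid action* is a vector $a_i\in\{0,h,\dots,1-h\}^{r_i}$. Given a binary tree on the bidders, number them from left to right. A bidder plays $a_i$ by submitting the bid
$$a_i^+(j)=a_i(j)+hj(r+1)^{-i}.$$
We store these offsets symbolically. Their sum over any allocation is less than $h$, and these sums order the allocations lexicographically. The bids $a^+$ therefore have a unique optimal allocation $X^*(a)$, namely the lexicographically largest optimal allocation for $a$.

**Lemma 5.** *Fix $r$, $w$ and $h$. If the overlap graph has treewidth at most $w$, then one can construct in time $O(S\log^2S)$ a tree mechanism of depth $O(\log S)$, with bounded $Q$, whose reply to bidder $i$ is $X_i^*(a)$.*

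*Proof.* **The tree.** A binary tree decomposition of depth $O(\log S)$ with bags of size at most $\bar w=3w+3$ can be found in linear time (Bodlaender, 1996; Bodlaender & Hagerup, 1998). Assign each bidder to a bag containing him, and insert copies of that bag to give him a leaf of his own. Delete branches without assigned bidders and suppress nodes with one child.

Let $N_t$ be the bidders assigned below $t$, and let $Z_t$ be the bag of $t$. The subtree property of bags implies:

$(*)$ If $i\in N_t$ and $j\notin N_t$ are both adjacent to a good $g$, then $Z_t$ contains $i$, $j$ or $g$.

**Templates.** An allocation to $N_t$ *blocks* an outside atom if it uses one of that atom's goods. Its *trace* records the indices given to bidders in $Z_t\cap N_t$, the goods of $Z_t$ that it uses, and the blocked atoms of bidders in $Z_t\setminus N_t$. There are at most $2^{r\bar w}$ traces. By $(*)$, the trace determines all blocked outside atoms.

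We precompute a set of allocations at each node, called *templates*. At a leaf these are the bidder's $r_i+1$ options. At an inner node we form all feasible unions of one template from each child, and retain one union for each trace. Recursively, every allocation to $N_t$ is thereby associated with a template that blocks the same outside atoms. Whether allocations at two siblings are compatible, and the template of their union, depend only on their templates. With sorted atoms, this precomputation takes time $O(S\log S)$ per level.

**Lists.** Given the actions $a$, each node holds a list of allocations to $N_t$. A leaf lists all its options. An inner node forms the feasible unions of one member from each child's list. For each template it keeps the union with the largest total bid, preferring the lexicographically largest in a tie. It then discards every union whose *deficit*, the distance of its total from the largest total, exceeds $\bar w$.

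The restriction of $X^*(a)$ survives at every node. If a union with the same template were preferred, substituting it into $X^*(a)$ would contradict the definition of $X^*(a)$. Suppose instead that some union's total were larger by more than $\bar w$. Substitute it, and then remove the bidders in $Z_t$ and the outside holders of goods in $Z_t$. By $(*)$ the result is feasible. The removals cost at most $\bar w$, which contradicts optimality.

**Messages.** A leaf sends its action, which determines its list. An inner node sends the templates and deficits of its list members, in the lexicographic order of those members. Deficits are multiples of $h$, so there are boundedly many messages.

The children's messages determine the parent's message, because unions are ordered lexicographically by their pairs of list positions. The root selects its last member of deficit zero, which is $X^*(a)$. Each reply tells a child which position of its list was used. On inputs that cannot arise, we define $f_t$ and $g_{t,j}$ arbitrarily. ∎

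### 6.2 Continuous Deviations

Rounding a bid can change the allocation drastically. We first move the bid slightly toward the valuation, which ensures that any such change is nearly harmless. This is the nudging argument known from pricing and contract design (see Dütting et al., 2021).

**Lemma 6.** *For every valuation $v_i$ and bid $b_i$ there is a grid action $a_i$ with the following property. Against any bids $b_{-i}$, if $b_i$ wins index $j$ and $a_i^+$ wins index $j'$, then*
$$v_i(j')-a_i(j')\ \ge\ v_i(j)-b_i(j)-3\sqrt h.$$

*Proof.* Put $\Delta=v_i-b_i$ and $\varphi(z)=\min(z,\sqrt h\,z)$. The vector $b_i+\varphi(\Delta)$ lies in $[0,1]^{r_i}$. Round it down to a grid action $a_i$. Then $a_i^+-b_i$ is within $h$ of $\varphi(\Delta)$ in every coordinate.

Adding the optimality conditions of the two allocations gives $(a_i^+-b_i)(j')\ge(a_i^+-b_i)(j)$. Hence $\varphi(\Delta(j'))\ge\varphi(\Delta(j))-2h$. Since $\varphi$ has slope at least $\sqrt h$, we get $\Delta(j')\ge\Delta(j)-2\sqrt h$. Finally, $v_i(j')-a_i(j')\ge\Delta(j')-\varphi(\Delta(j'))\ge\Delta(j')-\sqrt h$. ∎

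We can now state our main result.

**Theorem 2.** *Fix $r$, $w$, $c$ and $\varepsilon>0$. Consider a first-price CA that satisfies Assumptions 1 and 2, has at most $r$ atoms per bidder, and has an overlap graph of treewidth at most $w$. A pure, piecewise constant $\varepsilon$-BNE can be computed in expected time $S(\log S)^{C}\,\mathrm{poly}(L)$, where $C$ depends only on $r,w,c,\varepsilon$. The output is always an $\varepsilon$-BNE, under every tie-breaking rule.*

*Proof.* Set $h=(\varepsilon/12)^2$. Partition each value space into $\mathrm{poly}(L)$ cells of side at most $h$ on which all of that bidder's densities are constant. His posterior on $\omega$ is then constant on each cell. Treat each cell of positive probability as a type whose valuation is the cell's lower corner $\theta$, with utility $\psi_i(\theta(X_i^*)-a_i(X_i^*))$. Lemma 5 and Theorem 1 produce an $(\varepsilon/2)$-optimal mixed profile within the stated time.

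Slice each cell along its first coordinate in proportion to its mixed action. On the slice belonging to $a_i$, bid $a_i^+$. In every state, this pure strategy induces the same distribution of actions as the mixed one.

It remains to bound the loss at an arbitrary valuation. Restricting deviations to grid actions costs at most $3\sqrt h$, by Lemma 6 and Assumption 1. Replacing the valuation by $\theta$ changes each of the two utilities being compared by at most $h$. Paying the offset costs at most $h$. The loss is thus at most $\varepsilon/2+3\sqrt h+3h\le\varepsilon$. ∎

### 6.3 Two Further Settings

If a small fraction of the bidders may be exempted, then the layering method of Baker (1994) extends Theorem 2 to planar graphs.

**Corollary 1.** *Fix $r,c,\varepsilon$ and $\beta>0$, and replace the treewidth condition in Theorem 2 by planarity. In expected time $S(\log S)^{O(1)}\mathrm{poly}(L)$, one can compute a profile in which all but $\beta n$ bidders satisfy the condition of Definition 1.*

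*Proof.* Run a breadth-first search from a bidder in each component, so that bidders occupy the even layers. Remove every $\lceil1/\beta\rceil$-th even layer, choosing the shift that removes the fewest bidders. At most $\beta n$ bidders are removed. Each remaining component spans $O(1/\beta)$ layers of a planar graph and hence has treewidth $O(1/\beta)$. Apply Theorem 2 to the remaining bidders and let the removed ones bid zero. Their zero bids affect the others only through tie-breaking. ∎

Next we consider the VCG-nearest rule (Day & Cramton, 2012). Let $W(T)$ be the optimal total bid of the bidders in $T$, and write $p_i=b_i(X_i)-\pi_i$. The rule maximizes $\sum_i\pi_i$ subject to $\pi\ge0$ and
$$\sum_{i\in T}\pi_i\le W(N)-W(N\setminus T)\qquad\text{for all }T\subseteq N.$$
Among the maximizers, it selects the one closest to $(W(N)-W(N\setminus\{i\}))_{i\in N}$.

**Corollary 2.** *Fix $m,r,c$ and $\varepsilon>0$. Under Assumptions 1 and 2, with VCG-nearest payments and bids restricted to $[0,1]$, a pure $\varepsilon$-BNE can be computed in expected time $n(\log n)^{O(1)}\mathrm{poly}(L)$.*

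*Proof.* Take two bid profiles, and let $R$ be the union of their winner sets, so $|R|\le2m$. In both programs $\pi$ vanishes outside $R$, and the constraints with $T\subseteq R$ imply the others. Their right-hand sides differ by at most $2m$ times the largest difference in bids. For a fixed constraint matrix, the value of a linear program is Lipschitz in the right-hand side, and so is the Euclidean projection onto the feasible polyhedron (Hoffman, 1952; Yen, 1995). Hence $\pi$ is Lipschitz in the bids, in the maximum norm, with a constant depending only on $m$.

Use a balanced tree. Each node sends the sequence of pairs (list of atoms, grid action) below it, keeping only the first $2m$ occurrences of each pair. There are at most $m$ winners, so $X^*(a)$ uses only the first $m$ occurrences. For the same reason, the first $2m$ occurrences determine $W(N\setminus T)$ for every set $T$ of winners. The root can thus compute $X^*(a)$ and the payments at $a$, and pass them down by position. This is a tree mechanism with bounded $Q$.

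Now repeat the proof of Lemma 6 with $\varphi(z)=\sqrt h\,z$. We still have $\Delta(j')\ge\Delta(j)-2\sqrt h$, and the bid moves by at most $\sqrt h+h$. The profit $(v_i-b_i)(X_i)+\pi_i$ therefore falls by at most $O_m(\sqrt h)$. The offsets change payments by $O_m(h)$. The proof of Theorem 2 then applies with a smaller constant $h$. ∎

## 7. The Limits of Scaling

We now show that the exemption in Corollary 1 is necessary, unless PPAD has randomized polynomial-time algorithms. The notation of Sections 3 to 5 is no longer needed.

### 7.1 Planar Threshold Networks

We use a weighted version of the threshold games of Papadimitriou and Peng (2021).

**Definition 4 (Threshold Network).** A *network* is an oriented simple graph of degree at most four, with arc weights $\alpha_e\in\{\frac12,1\}$ and vertex thresholds $\theta_j\in[0,1]$. For $x\in[0,1]^V$, put $I_j=\sum_{e=(i,j)}\alpha_ex_i$. The vector $x$ is a *solution* if
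$$I_j<\theta_j-\tfrac1{10}\ \Rightarrow\ x_j=1,\qquad I_j>\theta_j+\tfrac1{10}\ \Rightarrow\ x_j=0.$$

We reduce from Pure-Circuit. An instance consists of gates joined by wires, each wire running from one gate output to one gate input. The task is to label the wires by $0$, $1$ or $\bot$ subject to the following rules.

- NOT negates a Boolean input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which is Boolean. Both equal the input if the input is Boolean.

This problem is PPAD-complete (Deligkas et al., 2022, Corollary 2.3).

**Lemma 7.** *Solving planar networks is PPAD-hard.*

*Proof.* Arcs have weight $1$ unless stated otherwise. A vertex with threshold $\frac12$ implements NOT if it has one input and NOR if it has two. Two NOTs in series form a *repeater*, which preserves Boolean values. For PURIFY, feed the input to two vertices with thresholds $\frac14$ and $\frac34$, each followed by a NOT.

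Draw the circuit in the plane with polynomially many crossings. Cut the wires at the crossings and implement each segment by a repeater. At a crossing, let $a$ and $b$ be the last vertices of the incoming segments. Add a vertex $p$ and a repeater $p\to p'\to p''$. Give $p$ threshold $1$ and input $x_{p''}+\frac12x_a+\frac12x_b$.

If $I_p<0.9$, then $x_{p''}=1$, which is impossible. If $I_p>1.1$, then $x_{p''}=0$, which is also impossible. Hence $|I_p-1|\le0.1$.

Add a vertex $a'$ with threshold $\frac34$ and input $x_{p''}+\frac12x_b$. This input is at least $0.9$ if $x_a=0$ and at most $0.6$ if $x_a=1$. So $a'$ copies a Boolean value of $a$, whatever $x_b$ is. Define $b'$ symmetrically. The construction is bounded by the cycle $a,p,b,a',p'',b'$, with the triangle $p,p',p''$ inside, so it replaces the crossing by a planar graph.

Given a solution, label each wire by the value at its gate's output if that value is $0$ or $1$, and by $\bot$ otherwise. All gates are satisfied. ∎

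### 7.2 The Auction

Chen et al. (2026) point out a basic difficulty in reductions to auctions: competition affects both competitors, whereas an arc should act in one direction only. We achieve direction by letting the tail of an arc occasionally pay for displacing a rival of the head. As in Chen and Peng (2023), the interactions are rare, so they add up to first order.

Given a planar network, we build an auction with single-minded, risk-neutral bidders and independent values. We specify which bidders *conflict*, and create one good for each conflicting pair, wanted by exactly those two bidders.

Fix a small absolute constant $q>0$ and put $\lambda=q/10^4$. The constant $\varepsilon$ is chosen last. Each bidder draws a *nominal value*. His actual value is uniform on a subinterval of $[0,1]$ of length $\varepsilon$ that has the nominal value as an endpoint. From now on, "value" means nominal value.

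Each vertex $j$ has a *main bidder*, whose value is $0$, $v_j$ or $1$, each with probability $\frac13$. Here
$$v_j=\lambda(1+f_j^*),\qquad f_j^*=1-q\sum_{e\text{ out of }j}\alpha_e-\frac{2q}3\sum_{e\text{ into }j}\alpha_e+\frac{q\theta_j}6.$$

All other bidders belong to *gadgets*. A gadget has one *switch*, whose value is $0$ or $1$, and one or two pairs of *twins*. The twins of a pair have the same deterministic value. They conflict with each other, with the switch, and with the main bidders listed below. A gadget is *on* when its switch has value $0$.

| Gadget | Pairs of twins | Probability of being on |
|---|---|---|
| Vertex $j$ | value $\lambda$, conflicting with $j$ | $1/2$ |
| Arc $e=(i,j)$ | value $\lambda/4$, conflicting with $i$; and value $\lambda/4$, conflicting with $i$ and $j$ | $q\alpha_e$ |

Every bidder has at most 18 conflicts, and the conflict graph is planar. To draw an arc gadget, join the twins of its second pair by four paths, in this order: through $i$, through the switch, directly, and through $j$. Place the first pair in the face between $i$ and the switch. Both $i$ and $j$ lie on the outer face, so the gadget can replace its arc. Vertex gadgets are planar and attach at a single vertex. The overlap graph is a subdivision of the conflict graph, so it is planar too.

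### 7.3 Equilibrium Analysis

Fix any $\varepsilon$-BNE. Every bid used at a given value is a $3\varepsilon$-best response for that value. In particular, it has expected utility at least $-3\varepsilon$.

Below, $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a bound that tends to zero with $\varepsilon$ for fixed $q$, uniformly over networks, bidders, tie-breaking rules and equilibria. An event is *typical* if it has probability $1-o(1)$.

A bidder's *critical bid* $T$ is the amount by which the optimal total of the other bids falls when all bidders conflicting with him are excluded. It is independent of his value. He wins above $T$ and loses below $T$.

**Lemma 8.** *For sufficiently small $\varepsilon$:*

1. *Every bid used at value $1$ wins with probability at least $1-20\lambda$.*
2. *Every bid used at value $0$ is at most $\sqrt\varepsilon$.*
3. *The higher bid in a pair of value $\rho$ is typically $\rho\pm o(1)$.*
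4. *A switch with value $1$ bids at least the sum of the values of its pairs, minus $o(1)$.*
5. *A main bidder with value $1$ and an outgoing arc bids at least $3\lambda/2-o(1)$.*

*Proof.* **Upper bound in 3.** Let $\beta$ be the pair's higher bid. Let $E$ be the event that the at most three other bidders conflicting with the pair all have value $0$. Then $\Pr[E]\ge q/18$, and $E$ is independent of $\beta$.

Suppose that $E$ occurs and $\beta>\rho+\sqrt\varepsilon$. Then either a twin wins with bid $\beta$, or those other bidders pay at least $\beta$ in total. In both cases, these at most five bidders together overpay by more than $\sqrt\varepsilon$. Each overpays by at most $3\varepsilon$ in expectation. Thus $\Pr[\beta>\rho+\sqrt\varepsilon]\le270\sqrt\varepsilon/q$.

**Part 1.** A main bidder or switch conflicts only with twins, and with at most 18 of them. A bid of $19\lambda$ therefore typically wins. At value $1$, every used bid must earn at least $1-20\lambda$, so it wins with at least that probability.

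**Part 2.** Let $z$ be a main bidder or a switch. If $z$ is a main bidder, his *guards* are the switches of his at most five gadgets. If $z$ is a switch, his guard is the main bidder at his vertex, or at the tail of his arc. Every bidder conflicting with $z$ also conflicts with a guard.

With probability at least $q/6$, bidder $z$ has value $0$ and all guards have value $1$. By part 1, with probability at least $q/6-100\lambda\ge q/7$ the guards also all win. In that event no bidder conflicting with $z$ wins, so either $z$ wins or $T=0$. The probability that $z$ has value $0$ and wins with a bid above $\sqrt\varepsilon$ is at most $3\sqrt\varepsilon$. Hence $\Pr[T\le\sqrt\varepsilon]\ge q/8$. At value $0$, a bid above $\sqrt\varepsilon$ would thus lose more than $q\sqrt\varepsilon/8>3\varepsilon$ in expectation.

**Lower bound in 3.** A twin's critical bid is the maximum of the other twin's bid and a variable $T'$ that is independent of both twins. By part 2, $T'\le3\sqrt\varepsilon$ on $E$.

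Suppose that both twins have best response utility at least $2\zeta$, for a fixed $\zeta\in(0,1)$. For small $\varepsilon$, every bid they use wins with probability at least $\zeta$ and is at most $\rho-\zeta$. Let $\underline b$ be the infimum of these bids, and put $J=[\underline b,\underline b+\zeta^4/8)$.

Some twin uses a bid in $J$. So the other bids in $J$ with probability at least $\zeta$, and then the same holds for the first. Also $\Pr[T'<\sup J]\ge\zeta$. All three events occur together with probability at least $\zeta^3$, and one twin loses on at least half of this intersection. By raising his bids in $J$ to $\sup J$, he gains at least
$$\frac{\zeta^3}2\cdot\frac\zeta2-\frac{\zeta^4}8>3\varepsilon,$$
a contradiction. Hence one twin has best response utility $o(1)$.

For any fixed $\zeta\in(0,\rho)$, that twin can bid $\rho-\zeta$. This earns at least $\zeta q/18$ times the probability that the other twin bids below $\rho-\zeta$. That probability must therefore be $o(1)$.

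**Parts 4 and 5.** Suppose that a switch bids less than the stated sum by a fixed amount. With probability at least $1/9$, the main bidders of his gadget have value $0$. He then typically loses, because replacing him and them by the higher twin of each pair would increase the total bid. This contradicts part 1.

Similarly, suppose that the tail $i$ of an arc $(i,j)$ bids less than $3\lambda/2$ by a fixed amount. With probability at least $q/12$, bidder $j$, the arc's switch and the vertex switch of $i$ all have value $0$. Then $i$ typically loses to the three pairs in these two gadgets. Since $q/12>20\lambda$, this also contradicts part 1. ∎

Let $\xi_i\in\{0,1\}$ indicate whether main bidder $i$ wins. Given $\xi$, the gadgets are optimized separately. Each contributes the larger of its switch's bid and the sum of the higher bids of its unblocked pairs. By Lemma 8, the following typically holds for a given gadget, up to $o(1)$:

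- If it is off, its contribution does not depend on $\xi$.
- If it is the gadget of vertex $i$ and is on, it imposes the cost $\lambda\xi_i$.
- If it is the gadget of arc $(i,j)$ and is on, it imposes the cost $\frac\lambda4\xi_i+\frac\lambda4\max(\xi_i,\xi_j)$.

The critical bid $T_j$ is the difference between the optimal totals with $\xi_j=0$ and with $\xi_j=1$, leaving out $j$'s own bid. In particular, it lies between the smallest and the largest marginal cost of $\xi_j$.

**Lemma 9.** *Let $x_j$ be the probability that main bidder $j$ bids above $\lambda/2$, given that his value is $v_j$. If $q$ and then $\varepsilon$ are small enough, $x$ solves the network.*

*Proof.* Let $B_j$ indicate that the vertex gadget of $j$ is on. Typically $T_j\ge\lambda B_j-o(1)$, and $T_j=\lambda B_j\pm o(1)$ with probability at least $1-4q-o(1)$.

**Two bid levels.** We have $v_j=2\lambda\pm O(q\lambda)$, so at value $v_j$ a bid of size $o(1)$ secures $\lambda-O(q\lambda)$. Any bid $b$ earns at most $\max(0,v_j-b)$. A bid that is below $\lambda$ by a fixed amount earns at most $(v_j-b)/2+o(1)$. Every bid used at value $v_j$ is therefore either *low*, meaning at most $0.1\lambda$, or *high*, meaning in $[\lambda-o(1),1.1\lambda]$.

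**The critical bid.** Call $i$ *strong* if his value is $1$, or if his value is $v_i$, he bids high and $B_i=0$. This has probability $\frac13+\frac{x_i}6$. Except with probability $O(q^2)$, at most one arc gadget incident to $j$ or to a neighbor of $j$ is on. There are then three cases, with all statements typical and valid up to $o(1)$.

- *No arc at $j$ is on.* Then $T_j=\lambda B_j$.
- *An arc out of $j$ is on.* Then $T_j-\lambda B_j\in[\lambda/4,\lambda/2]$, whatever the head bids.
- *An arc $(i,j)$ is on.* The marginal cost of $\xi_i$ lies in $\lambda B_i+[\lambda/4,\lambda/2]$. If $i$ is strong, his bid reaches the top of this interval, using Lemma 8(5) at value $1$. We may then take $\xi_i=1$ in both optimal totals, so $T_j=\lambda B_j$. Otherwise his bid is below the interval, so $\xi_i=0$ in both and $T_j=\lambda B_j+\lambda/4$.

Let $H$ be the event that no arc out of $j$ is on, and that every arc into $j$ that is on has a strong tail. This event is independent of $B_j$. Its probability is $f_j\pm O(q^2)$, where
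$$f_j=1-q\sum_{e\text{ out of }j}\alpha_e-q\sum_{e=(i,j)}\alpha_e\Big(\frac23-\frac{x_i}6\Big)=f_j^*+\frac q6(I_j-\theta_j).$$

**Comparing the levels.** Outside an event of probability $O(q^2)+o(1)$, a low bid wins only if $B_j=0$ and $H$ occurs, and a high bid wins only if $B_j=0$ or $H$ occurs. Suitable bids $o(1)$ and $\lambda+o(1)$ do win on these respective events. So, up to $O(q^2\lambda)+o(1)$, the best high bid earns more than the best low bid by
$$(v_j-\lambda)\frac{1+f_j}2-v_j\frac{f_j}2=\frac\lambda2(f_j^*-f_j)=\frac{q\lambda}{12}(\theta_j-I_j).$$
Choose $q$ and then $\varepsilon$ so that the error term plus $3\varepsilon$ is less than $q\lambda/120$. If $I_j<\theta_j-\frac1{10}$, then no low bid is used, so $x_j=1$. If $I_j>\theta_j+\frac1{10}$, then no high bid is used, so $x_j=0$. ∎

**Theorem 3.** *There is a constant $\varepsilon>0$ such that finding a piecewise constant $\varepsilon$-BNE of a first-price CA is PPAD-hard, under every tie-breaking rule. This holds with single-minded, risk-neutral bidders, independent values in $[0,1]$ with piecewise constant densities, a planar overlap graph of degree at most 18, and polynomial-time winner determination.*

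*Proof.* The auction is constructed in polynomial time, and the numbers $x_j$ can be read off a piecewise constant profile. Lemmas 7 and 9 give the hardness.

For winner determination, consider arbitrary bids. The contribution $C(\xi_i,\xi_j)$ of an arc gadget satisfies $C(1,0)=C(1,1)$ and $C(0,0)\ge C(0,1)$, so it is supermodular. All other terms depend on one variable. The sum can therefore be maximized by a minimum cut computation. ∎

A minor-closed class that omits some planar graph has bounded treewidth (Robertson & Seymour, 1986). Theorems 2 and 3 thus cover all cases.

**Corollary 3 (Dichotomy).** *Fix $r,c\ge1$ and a minor-closed class $\mathcal G$. Consider first-price CAs under Assumptions 1 and 2, with at most $r$ atoms per bidder and an overlap graph in $\mathcal G$. If $\mathcal G$ has bounded treewidth, then for every fixed $\varepsilon>0$ an $\varepsilon$-BNE can be found in expected time $S^{1+o(1)}\mathrm{poly}(L)$. Otherwise, finding one is PPAD-hard for some constant $\varepsilon>0$.*

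## 8. Conclusion

For first-price CAs with boundedly many atoms per bidder, we have determined which minor-closed families of overlap graphs admit efficient approximate equilibrium computation, assuming that PPAD is hard. On the tractable side, adding bidders and goods increases the running time almost linearly. On the other side, the problem is hard even though the auction itself is easy to run.

Several questions remain open. Our $\varepsilon$ is measured relative to the largest value, so the result says little about small bidders who face much larger ones. The alphabet in Lemma 5 can be doubly exponential in $rw$, and a practical algorithm would need far smaller tables. Finally, we do not know whether VCG-nearest is tractable at bounded treewidth when the number of goods grows. Its payments solve a global quadratic program, for which we have no tree mechanism with a bounded alphabet.
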